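\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\calA}{\mathcal A}
\newcommand{\calB}{\mathcal B}
\newcommand{\calE}{\mathcal E}
\newcommand{\AF}{\mathbb A_F}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Div}{Div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\newcommand{\step}[1]{\medskip\noindent\underline{Step #1}:}

\begin{document}
\title{Unique continuation for the Oseen system with critical $H^{d/2-1}$ drift, and local uniform stabilization of rough Navier--Stokes equilibria in $L^d$ by finite dimensional interior feedback, $d=2,3$}
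\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study the Navier--Stokes equations in a smooth bounded domain of $\R^d$ near an equilibrium that has only scale-invariant regularity: $y_e\in L^2$ if $d=2$, and $y_e\in L^3\cap H^{1/2}_{\rm loc}$ if $d=3$. The equilibrium may be large, and unbounded in every ball. We prove that a finite dimensional linear feedback, acting in any prescribed open set, stabilizes $y_e$ at any prescribed exponential rate, for perturbations that are small in the critical space $L^d$. In particular, every Leray stationary solution with a force in $H^{-1}$ is locally stabilizable. The main new result is unique continuation from open sets for the stationary Oseen system with such coefficients. For $d=3$ it applies to $H^1_{\rm loc}$ solutions, with a drift in $H^{1/2}_{\rm loc}$ and a matrix potential in $H^{-1/2}_{\rm loc}$. It is a counterpart, for a system with double characteristics, of Wolff's theorem for the Laplacian. For $d=3$ the results also cover a residual set of equilibria in $L^3_\sigma$, but we do not reach all of $L^3_\sigma$.
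\end{abstract}

\section{Introduction}

\subsection{The controlled Navier--Stokes equations}
Let $\Omega\subset\R^d$, $d=2,3$, be a bounded connected open set with smooth boundary $\Gamma$. Fix a viscosity $\nu>0$ and a nonempty open set $\omega\subset\Omega$. The system under study is
\begin{equation}\label{NS}
\begin{gathered}
y_t-\nu\Delta y+(y\cdot\nabla)y+\nabla\pi=f+u,\qquad \dv y=0\qquad\text{in }(0,\infty)\times\Omega,\\
y|_\Gamma=0,\qquad y(0)=y_0 .
\end{gathered}
\end{equation}
The force $f$ does not depend on time, and the control $u(t)$ is supported in $\omega$.

\medskip\noindent\textbf{Notation.} We write $\|\cdot\|_p$ for the $L^p$ norm, $(\nabla\varphi)_{ij}=\partial_j\varphi_i$ and $(a\otimes b)_{ij}=a_ib_j$. The spaces $L^p_\sigma$ and $W^{1,p}_{0,\sigma}$ are the closures in $L^p(\Omega)$ and $W^{1,p}(\Omega)$ of the space $C^\infty_{c,\sigma}$ of solenoidal test fields. Spaces are complexified when spectra are discussed, and all pairings are bilinear.

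We understand \eqref{NS} in the very weak sense: $y\in C([0,\infty);L^d_\sigma)$, and
\begin{equation}\label{weak}
\frac d{dt}\int_\Omega y\cdot\psi=\int_\Omega\big(\nu\,y\cdot\Delta\psi+y\otimes y:\nabla\psi+u\cdot\psi\big)+\langle f,\psi\rangle
\end{equation}
for each solenoidal $\psi\in C^\infty(\overline\Omega)$ that vanishes on $\Gamma$.

\subsection{Stationary solutions of critical regularity}
An \emph{equilibrium} is a time-independent solution $y_e\in L^d_\sigma$ of \eqref{weak} with $u=0$. We shall use the following class, which is invariant under the scaling $v\mapsto Rv(R\,\cdot)$.

\begin{definition}
Let $O\subset\R^d$ be open. A vector-valued function $v\in L^d_{\rm loc}(O)$ belongs to $\calE(O)$ if, for each compact $Q\subset O$,
\begin{equation}\label{E}
\liminf_{h\downarrow0}\ h^{1-d/2}\sup_{|x'|\le h}\|v(\cdot+x')-v\|_{L^2(Q)}=0 .
\end{equation}
\end{definition}

\begin{rmk}\label{rmkE}
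(a) If $d=2$, then $\calE(O)=L^2_{\rm loc}(O)$.

(b) If $d=3$, then $H^{1/2}_{\rm loc}(O)\subset\calE(O)$. Indeed, after a cutoff, the square of the quantity in \eqref{E} is at most $C\int\min(h|\xi|^2,h^{-1})|\hat v|^2\,d\xi$, which tends to zero by dominated convergence. This includes the Leray solutions $y_e\in W^{1,2}_{0,\sigma}$, which exist for every $f\in H^{-1}$ \cite{Te}. It also includes the equilibria $y_e\in W^{2,p}$, $1<p<\infty$, considered in \cite{LPT1}.

(c) If $d=3$, then $\calE(\Omega)\cap L^3_\sigma$ is a dense $G_\delta$ subset of $L^3_\sigma$. For fixed $Q$ and $n$, the set of fields for which the quantity in \eqref{E} is below $1/n$ for some $h<1/n$ is open and contains $C^\infty_{c,\sigma}$.
\end{rmk}

\subsection{Goal of the paper}
Lasiecka, Priyasad and Triggiani \cite{LPT1} proposed to study localized stabilization at the critical level of regularity. They obtained it in Besov spaces slightly smaller than $L^d$, around equilibria in $W^{2,p}$ with $p>d$. Such equilibria are continuously differentiable, so they are far from critical. Our goal is a theorem in which \emph{both the perturbation and the equilibrium have scale-invariant regularity}.

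Lowering the regularity of the perturbation is a matter of semigroup estimates. Lowering that of the equilibrium raises a different question. A control in $\omega$ acts on an unstable mode of the linearized equation only if the corresponding adjoint eigenfunction does not vanish on $\omega$. One therefore needs unique continuation for
\begin{equation}\label{adj}
-\nu\Delta\varphi+\nabla p=(y_e\cdot\nabla)\varphi+(\nabla\varphi)^Ty_e-\lambda\varphi,\qquad\dv\varphi=0 .
\end{equation}
The question already arises in the linear part of \cite{LPT1}, which is stated for all $1<p<\infty$. For $d=3$ and $p<3/2$, a field in $W^{2,p}$ can be unbounded in every ball. So can a Leray solution with $f\in H^{-1}$.

\subsection{Qualitative orientation}

\subsubsection{Past literature}
Interior finite dimensional stabilization was proved by Barbu and Triggiani \cite{BT}, using the spectral decomposition of \cite{T1}. Badra and Takahashi \cite{BaT} identified the minimal number of actuators of a linear feedback with a geometric multiplicity. Besov space theories are developed in \cite{LPT1,LPT2}. Recent work gives quantitative rapid stabilization around planar $H^2$ equilibria \cite{XXZ}, and semiglobal stabilization at rest or along smooth trajectories \cite{HHLZ}. In these nonlinear results the reference flow is bounded. For singular stationary flows and their stability without control, see \cite{BP}.

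The basic unique continuation theorem for the Stokes system is due to Fabre and Lebeau \cite{FL}, with an extension in \cite{F}. It allows time-dependent coefficients, which must be bounded. The version for the Oseen eigenproblem used in \cite{LPT1} comes from \cite{BT,T2}. Regbaoui \cite{R} and Lin, Uhlmann and Wang \cite{LUW} treat strong unique continuation with a subcritical singularity at one point. We know of no earlier theorem that covers a scale-invariant class of coefficients.

For the scalar Laplacian the critical theory is classical. Jerison and Kenig \cite{JK} treated potentials in $L^{d/2}$ for $d\ge3$, and Wolff \cite{W} treated drifts in $L^d$. These exponents cannot be lowered \cite{KT}.

\subsubsection{The difficulty and the method}
Eliminating the pressure produces the operator $\Delta^2$, whose complex characteristics are double. The $L^2$ Carleman estimate then has no power of the large parameter to spare, and Sobolev embedding cannot absorb an unbounded drift. We use three ingredients instead.

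\begin{enumerate}
\item[(i)] We mollify the coefficients at the length $1/\tau$ set by the weight. Up to small terms, the mollified part contributes a gradient, which disappears, and a solenoidal field, which meets only a simple pole of the symbol. This is a rough version of the familiar fact that the curl commutes with transport to leading order.
\item[(ii)] The small terms do meet the double pole. But the double pole is a Beurling-type singularity, so its Fourier transform is bounded. This gives an $L^1$ to $L^\infty$ estimate with linear weights.
\item[(iii)] We average over the slopes of these weights, by means of an $L^2$ inequality for exponential families (Lemma \ref{avg}).
\end{enumerate}
The use of a whole ball of linear weights after a Kelvin transform is Wolff's strategy \cite{W}. Lemma \ref{avg} is an integrated variant of his lemma on measures, and we give a direct proof that needs no covering argument. Averaging in a complex frequency parameter, combined with a frequency splitting of rough coefficients, also appears in the work of Haberman and Tataru \cite{HT} on Calder\'on's problem. Once unique continuation is available, we follow \cite{T1,BT,BaT,LPT1} for the feedback and Kato \cite{K} for the nonlinear term.

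\subsection{The translated problem and its abstract model}\label{model}
Throughout the paper,
\begin{equation}\label{exp}
(q,r)=(4,\tfrac43)\ \text{ if }d=2,\qquad (q,r)=(2,\tfrac65)\ \text{ if }d=3 .
\end{equation}
Thus $1/r=1/q+1/d$, and the conjugate exponent of $q$ is $q'=2d/3$. Set
\[
Z_1=W^{1,q'}_{0,\sigma},\qquad Y=L^{2d}_\sigma,\qquad X=L^d_\sigma,\qquad Z=(W^{1,q}_{0,\sigma})'.
\]
The embeddings $Z_1\subset Y\subset X\subset Z$ are continuous and dense, and $Z_1\subset Z$ is compact. For a matrix field $G\in L^{q'}$, define $\Div G\in Z$ by $\langle\Div G,\psi\rangle=-\int G:\nabla\psi$.

We use the following results of Giga \cite{G1,G2}. For $1<p<\infty$, the Stokes operator $A$ on $L^p_\sigma$ is invertible, $D(A^{1/2})=W^{1,p}_{0,\sigma}$, and $R_0(\mu)=(\mu+\nu A)^{-1}$ satisfies
\begin{equation}\label{giga}
|\mu|\,\|R_0(\mu)h\|_p+\|R_0(\mu)h\|_{W^{2,p}}\le C\|h\|_p,\qquad |\arg\mu|\le 3\pi/4 .
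\end{equation}
Conjugation by $A^{1/2}$ shows that $A$ is sectorial on $Z$, with domain $Z_1$ and with the same sector.

The perturbation $z=y-y_e$ solves
\begin{equation}\label{z}
z'=\calA z-\Div(z\otimes z)+u,\qquad \calA=-\nu A-A_o,\qquad A_oz=\Div(y_e\otimes z+z\otimes y_e).
\end{equation}
Here $u$ is identified with its Helmholtz projection. H\"older's inequality gives $\|A_oz\|_Z\le C\|y_e\|_d\|z\|_{2d}$. Splitting $y_e$ into a part small in $L^d$ and a bounded part, we get
\[
\|A_oz\|_Z\le\varepsilon\|z\|_{Z_1}+C_\varepsilon\|z\|_Z\qquad\text{for every }\varepsilon>0 .
\]
Hence the Oseen operator $\calA$, with domain $Z_1$, generates an analytic semigroup on $Z$ and has compact resolvent. Its resolvent set contains all large $\mu$ with $|\arg\mu|\le3\pi/4$.

For $\gamma>0$, let $K=K(\gamma)$ be the largest geometric multiplicity among the finitely many eigenvalues of $\calA$ with $\re\lambda\ge-\gamma$. If there are none, put $K=0$.

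\section{Main results}

\subsection{Orientation}
We first state the unique continuation theorem, which is local and involves no boundary condition. It supplies the rank conditions that stabilize the linearized problem. The same feedback then stabilizes \eqref{NS} near $y_e$.

\subsection{Unique continuation with scale-critical coefficients}

\begin{thm}\label{UC}
Let $O\subset\R^d$, $d=2,3$, be open and connected. Let $a,b$ be vector fields and $V_0,B_1,\dots,B_d$ matrix fields, possibly complex, such that
\[
(a,b,B_1,\dots,B_d)\in\calE(O),\qquad V_0\in L^d_{\rm loc}(O),\qquad B_j=0\ \text{ if }d=2 .
\]
With $q$ as in \eqref{exp}, let $\varphi\in W^{1,q}_{\rm loc}(O)$ and $p\in\mathcal D'(O)$ satisfy $\dv\varphi=0$ and
\begin{equation}\label{system}
-\Delta\varphi+\nabla p=(a\cdot\nabla)\varphi+(\nabla\varphi)^Tb+V_0\varphi+\sum_{j}\big(\partial_j(B_j\varphi)-B_j\partial_j\varphi\big).
\end{equation}
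If $\varphi$ vanishes on a nonempty open subset of $O$, then $\varphi=0$ in $O$.
\end{thm}

The last sum is the product $(\sum_j\partial_jB_j)\varphi$. Every $V\in H^{-1/2}_{\rm loc}$ can be written as $\Delta g$ with $g\in H^{3/2}_{\rm loc}$. So for $d=3$ the theorem covers the $H^1_{\rm loc}$ solutions of
\[
-\Delta\varphi+\nabla p=(a\cdot\nabla)\varphi+V\varphi,\qquad\dv\varphi=0,\qquad a\in H^{1/2}_{\rm loc},\quad V\in H^{-1/2}_{\rm loc}.
\]
For $d=2$ it allows arbitrary $a,b\in L^2_{\rm loc}$.

\begin{cor}\label{det}
Let $O$ be as above. Two solenoidal $H^1_{\rm loc}(O)$ solutions of the stationary Navier--Stokes equations with the same viscosity and the same distributional force coincide if they agree on a nonempty open set.
\end{cor}

Both statements are proved in Section \ref{secUC}.

\subsection{Uniform stabilization of the linearized problem}

\begin{thm}\label{lin}
Let $y_e\in L^d_\sigma\cap\calE(\Omega)$, let $\omega\subset\Omega$ be open and nonempty, and let $\gamma>0$. There are real fields $u_1,\dots,u_K\in C_c^\infty(\omega)$ and $p_1,\dots,p_K\in W^{1,q}_{0,\sigma}$ such that the operator
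\begin{equation}\label{AF}
\AF z=\calA z+\sum_{k=1}^K\langle z,p_k\rangle u_k
\end{equation}
has its spectrum in $\{\re\lambda<-\gamma\}$. Its semigroup is strongly continuous on $X$, and for $t>0$, $h\in X$, $G\in L^d$,
\begin{align}
\|e^{t\AF}h\|_d+t^{1/4}\|e^{t\AF}h\|_{2d}&\le Ce^{-\gamma t}\|h\|_d,\label{sg1}\\
t^{1/2}\|e^{t\AF}\Div G\|_d+t^{3/4}\|e^{t\AF}\Div G\|_{2d}&\le Ce^{-\gamma t}\|G\|_d .\label{sg2}
\end{align}
Any operator of the form \eqref{AF} with fewer than $K$ terms has an eigenvalue with $\re\lambda\ge-\gamma$.
\end{thm}

The proof is in Section \ref{seclin}.

\subsection{Local well-posedness and uniform stabilization of the original problem}

\begin{thm}\label{nonlin}
Let $y_e\in L^d_\sigma$ be an equilibrium. If $d=3$, assume that $y_e\in H^{1/2}_{\rm loc}(\Omega)$, or more generally that $y_e\in\calE(\Omega)$. Given a nonempty open set $\omega\subset\Omega$ and $\gamma>0$, take $u_k,p_k$ from Theorem \ref{lin}. There are $\rho,M>0$ with the following property. If $y_0\in L^d_\sigma$ and $\|y_0-y_e\|_d\le\rho$, then \eqref{NS} with the feedback
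\[
u(t)=\sum_{k=1}^K\Big(\int_\Omega(y(t)-y_e)\cdot p_k\Big)u_k
\]
has a global solution, and
\begin{equation}\label{decay}
\|y(t)-y_e\|_d+t^{1/4}\|y(t)-y_e\|_{2d}\le Me^{-\gamma t}\|y_0-y_e\|_d,\qquad t>0 .
\end{equation}
It is the unique solution such that $y-y_e\in C((0,\infty);L^{2d}_\sigma)$ and $t^{1/4}\|y(t)-y_e\|_{2d}\to0$ as $t\downarrow0$.
\end{thm}

The proof is in Section \ref{secnl}.

\begin{rmk}
For $d=2$ the theorem covers every equilibrium of finite kinetic energy. For $d=3$, condition \eqref{E} is used only through Theorem \ref{UC}. We do not know whether that theorem holds for all $L^3$ coefficients. The class $\calE$ does not contain all of $L^\infty$ when $d=3$, so in that dimension Theorem \ref{UC} does not subsume the stationary case of \cite{FL,F}.
\end{rmk}

\section{Two inequalities with linear exponential weights}

In this section $C$ depends only on $d$.

\subsection{Averaging over the slope}

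\begin{lemma}\label{avg}
Let $U\ge0$ be continuous, compactly supported in $\R^d$ and not identically zero. Put
\[
M(k)=\max_x e^{k\cdot x}U(x),\qquad \rho_k(x)=\frac{e^{k\cdot x}U(x)}{M(k)} .
\]
Then, for every ball $\calB\subset\R^d$,
\[
\int_{\R^d}\Big(\int_\calB\rho_k(x)\,dk\Big)^2dx\le C|\calB| .
\]
\end{lemma}

\begin{proof}
The function $g=\log M$ is convex, so $D_c(h):=g(c+h)+g(c-h)-2g(c)\ge0$. Moreover $\rho_{c+h}\rho_{c-h}=\rho_c^2\,e^{-D_c(h)}$. Expand the square and write the two slopes as $c\pm h$. Since $c\in\calB$, it is enough to prove
\begin{equation}\label{prod}
\int_{\R^d}\rho_c^2\,dx\ \int_{\R^d}e^{-D_c(h)}\,dh\le C\qquad\text{for every }c .
\end{equation}
Choose $x_0$ with $\rho_c(x_0)=1$, and let $E_j=\{\rho_c\ge e^{-j}\}$ for integers $j\ge1$. These sets are compact and have nonempty interior. By the definition of $M$,
\[
g(c\pm h)-g(c)\ge\pm h\cdot x+\log\rho_c(x).
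\]
Use one sign at $x\in E_j$ and the other at $x_0$. This gives $D_c(h)\ge|h\cdot(x-x_0)|-j$. Since $D_c\ge D_c/j$,
\begin{equation}\label{Dlow}
D_c(h)\ge j^{-1}|h\cdot(x-x_0)|-1,\qquad x\in E_j .
\end{equation}
Choose $v_1,\dots,v_d\in E_j-x_0$ to maximize $J=|\det(v_1,\dots,v_d)|$. By Cramer's rule, each point of $E_j-x_0$ has the form $\sum t_iv_i$ with $|t_i|\le1$. Hence $|E_j|\le2^dJ$. By \eqref{Dlow},
\[
\int e^{-D_c(h)}dh\le e\int e^{-\max_i|h\cdot v_i|/j}\,dh\le\frac{Cj^d}{J}\le\frac{Cj^d}{|E_j|}.
\]
Finally $\int\rho_c^2\le\sum_{j\ge1}e^{-2(j-1)}|E_j|$, and \eqref{prod} follows because $\sum j^de^{-2j}<\infty$.
\end{proof}

\subsection{A weighted estimate for the bi-Laplacian}
For a function $H$ on $\R^d$, write
\[
H^k(x)=e^{k\cdot x}H(x),\qquad [H]_p(x)=\|H\|_{L^p(B(x,1))} .
\]
By Fubini's theorem, $\|[H]_p\|_p=|B(0,1)|^{1/p}\|H\|_p$.

\begin{prop}\label{green}
Let $\Psi\in W^{1,q}(\R^d)$, $F,F_\alpha\in L^r(\R^d)$ and $G_\alpha\in L^q(\R^d)$ have compact support and satisfy
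\begin{equation}\label{bil}
\Delta^2\Psi=\Delta F+\sum_{|\alpha|\le2}\partial^\alpha F_\alpha+\sum_{|\alpha|\le3}\partial^\alpha G_\alpha .
\end{equation}
Then, for $1/2\le|k|\le2$,
\begin{equation}\label{greenest}
\begin{aligned}
\sup_x\big[|\Psi^k|+|\nabla(\Psi^k)|\big]_q\le{}&C\Big(\big\|[F^k]_1\big\|_{d/2}+\sum\|F_\alpha^k\|_1+\sum\|G^k_\alpha\|_1\Big)\\
&+C\sup_x\Big([F^k]_r+\sum[F^k_\alpha]_r+\sum[G^k_\alpha]_q\Big).
\end{aligned}
\end{equation}
\end{prop}

\begin{proof}
Let $P_k(\xi)=|\xi|^2-|k|^2+2ik\cdot\xi$, the symbol of $-e^{k\cdot x}\Delta e^{-k\cdot x}$. Wherever $P_k\ne0$,
\begin{equation}\label{fourier}
\widehat{\Psi^k}=-\frac{\widehat{F^k}}{P_k}+\sum\frac{(i\xi-k)^\alpha}{P_k^2}\widehat{F^k_\alpha}+\sum\frac{(i\xi-k)^\alpha}{P_k^2}\widehat{G^k_\alpha}.
\end{equation}
All the Fourier transforms here are continuous. Fix $\chi\in C_c^\infty(\R^d)$ equal to $1$ for $|\xi|\le4$.

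\step1 \emph{High frequencies.} On $\supp(1-\chi)$ we have $|P_k|\ge\frac34|\xi|^2$. After multiplication by $1-\chi$, the multipliers in \eqref{fourier} are classical symbols, uniformly in $k$. Those acting on $F^k,F^k_\alpha$ have order at most $-2$, and those acting on $G^k_\alpha$ have order at most $-1$.

A symbol $\sigma$ of order $-j$ maps $L^p$ into $W^{j,p}$ for $1<p<\infty$, by Mikhlin's theorem. Outside the unit ball its kernel is smooth and rapidly decreasing, with all its derivatives. Splitting $H$ into its parts inside and outside $B(x,2)$, we get
\[
\|\sigma(D)H\|_{W^{j,p}(B(x,1))}\le C\sup[H]_p .
\]
Since $W^{2,r}\subset W^{1,q}$ on a ball, the contribution of $(1-\chi(D))\Psi^k$ is bounded by the second line of \eqref{greenest}.

\step2 \emph{Coordinates near the characteristic set.} It remains to bound $\chi(D)\Psi^k$ and its gradient in $L^\infty$. Rotate so that $k=|k|e_d$. Write $\xi=(\varrho\vartheta,\xi_d)$ with $\varrho>0$ and $\vartheta\in S^{d-2}$; for $d=2$ this sphere consists of two points. With $\zeta=\varrho-|k|+i\xi_d$,
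\begin{equation}\label{factor}
P_k=\zeta\,(2|k|+\bar\zeta),\qquad \big|2|k|+\bar\zeta\big|\ge|k|,\qquad d\xi=\varrho^{d-2}\,d^2\zeta\,d\vartheta .
\end{equation}
Multiply \eqref{fourier} by $\xi^\beta\chi(\xi)1_{|\zeta|>\varepsilon}$, where $|\beta|\le1$, and invert the Fourier transform. As $\varepsilon\to0$, the left side converges uniformly to a unimodular multiple of $\partial^\beta\chi(D)\Psi^k$. We estimate the terms on the right.

\step3 \emph{The simple pole.} By \eqref{factor} and $1\le d/2<2$, the function $\xi^\beta\chi/P_k$ is bounded in $L^{d/2}$. By the Hausdorff--Young inequality, the truncated kernels are bounded in the dual space of $L^{d/2}$.

Take a Schwartz function $\phi$ with $\hat\phi=1$ on $\supp\chi$. The term containing $F^k$ is then at most $C\|\phi*F^k\|_{d/2}$. Since $|\phi|\le C(1+|\cdot|)^{-d-1}*1_{B(0,1)}$, Young's inequality bounds this by $C\|[F^k]_1\|_{d/2}$.

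\step4 \emph{The double pole.} Let $\theta(\xi)=\xi^\beta\chi(\xi)(i\xi-k)^\alpha$. It suffices to show that
\begin{equation}\label{kernel}
\Big|\int_{|\zeta|>\varepsilon}e^{ix\cdot\xi}\,\frac{\theta(\xi)}{P_k(\xi)^2}\,d\xi\Big|\le C\qquad\text{for all }x\in\R^d,\ 0<\varepsilon<\tfrac14 .
\end{equation}
The region $|\zeta|\ge1/4$ gives a bounded contribution. In the region $|\zeta|<1/4$, fix $\vartheta$. The amplitude $\theta\varrho^{d-2}(2|k|+\bar\zeta)^{-2}$ is uniformly Lipschitz in $\zeta$. Replacing it by its value at $\zeta=0$ changes the integral by at most $C\int_{|\zeta|<1/4}|\zeta|^{-1}d^2\zeta$.

The phase $x\cdot\xi$ is an affine function of $\zeta\in\R^2$; call its gradient $\eta$. In polar coordinates, with $J_2$ the Bessel function,
\[
\Big|\int_{\varepsilon<|\zeta|<1/4}e^{i\eta\cdot\zeta}\,\frac{d^2\zeta}{\zeta^2}\Big|
=2\pi\Big|\int_\varepsilon^{1/4}J_2(|\eta|t)\frac{dt}t\Big|\le2\pi\int_0^\infty|J_2(t)|\frac{dt}t .
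\]
The last integral is finite, since $J_2(t)=O(t^2)$ at zero and $J_2(t)=O(t^{-1/2})$ at infinity. Integration in $\vartheta$ proves \eqref{kernel}.
\end{proof}

\section{Proof of Theorem \ref{UC}: unique continuation}\label{secUC}

Suppose that $\varphi$ vanishes on a nonempty open set but not identically. The constants $C,c_0>0$ below depend only on $d$. The symbols $O(\cdot)$ and $o(1)$ refer to a parameter $\tau\to\infty$ with all other data fixed.

\step1 \emph{Normalization.} Since $O$ is connected, some point of $O\setminus\supp\varphi$ is closer to $\supp\varphi$ than to $\partial O$. So there is an open ball in $O\setminus\supp\varphi$ whose boundary contains a point $x_0\in O\cap\supp\varphi$. Replace it by an internally tangent ball at $x_0$ of small radius $R$. Translate and dilate this ball to $B(0,1)$, and let $e$ be the image of $x_0$.

The coefficients $a,b,B_j$ are multiplied by $R$, and $V_0$ by $R^2$. All the hypotheses are preserved. For small $R$ we now have
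\[
\varphi=0\ \text{ in }B(0,1),\qquad e\in\supp\varphi,\qquad |e|=1,\qquad \overline{B(e,1)}\subset O .
\]
The number $\delta=\|a\|_{L^d(B(e,1))}$ equals the norm of the original drift on $B(x_0,R)$. We can therefore make $\delta$ as small as we wish. It will be fixed in Step 5, depending only on $d$.

\step2 \emph{Splitting the coefficients and eliminating the pressure.} Let $v=(a,b,B_1,\dots,B_d)$. For large $\tau$, let $v'$ be a standard mollification of $v$ at length $1/\tau$, and let $v''=v-v'$. On $Q=\overline{B(e,1/2)}$ put
\[
w=|v''|+\tau^{-1}\big(|\nabla v'|+|V_0|+|a|\big).
\]
For $s=2$ and $s=d$, the $L^s(Q)$ norm of $|v''|+\tau^{-1}|\nabla v'|$ is at most
\[
C\sup_{|x'|\le1/\tau}\|v(\cdot+x')-v\|_{L^s(Q)}.
\]
By \eqref{E} and the continuity of translations in $L^d$, there is a sequence $\tau\to\infty$ along which
\begin{equation}\label{wsmall}
\|w\|_{L^d(Q)}+\tau^{d/2-1}\|w\|_{L^2(Q)}\to0 .
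\end{equation}
From now on $\tau$ belongs to this sequence. Define
\[
S=(a'\cdot\nabla)\varphi+(\dv a')\varphi-(\varphi\cdot\nabla)a' .
\]
Since $\dv\varphi=0$, we have $S_i=\sum_j\partial_j(\varphi_ia'_j-a'_i\varphi_j)$. The matrix in parentheses is antisymmetric, so $\dv S=0$. The right side of \eqref{system} equals
\[
S+T+\sum_j\partial_j(B_j''\varphi)+\nabla(b'\cdot\varphi),
\]
where
\begin{align*}
T={}&(a''\cdot\nabla)\varphi+(\nabla\varphi)^Tb''-\sum_jB_j''\partial_j\varphi\\
&+(\varphi\cdot\nabla)a'-(\dv a')\varphi-(\nabla b')^T\varphi+\Big(V_0+\sum_j\partial_jB_j'\Big)\varphi .
\end{align*}
Apply $\nabla\dv-\Delta$, which annihilates gradients. In the interior of $Q$ we obtain
\begin{equation}\label{fourth}
\Delta^2\varphi=-\Delta S+(\nabla\dv-\Delta)\Big(T+\sum_j\partial_j(B''_j\varphi)\Big),
\end{equation}
with the pointwise bounds
\begin{equation}\label{ST}
\begin{gathered}
|S|\le C(|a|+w)(|\nabla\varphi|+\tau|\varphi|),\\
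|T|\le Cw(|\nabla\varphi|+\tau|\varphi|),\qquad |B_j''\varphi|\le Cw|\varphi| .
\end{gathered}
\end{equation}

\step3 \emph{Inversion, cutoff and dilation.} Let $x^*=x/|x|^2$. We use the Kelvin identity for the bi-Laplacian (see \cite{GGS}), which extends to distributions away from the origin:
\[
\Delta^2\big(|x|^{4-d}H(x^*)\big)=|x|^{-4-d}(\Delta^2H)(x^*).
\]
Let $D=B(e,1/4)$ and $D_0=B(e,1/8)$. The inversion maps $\overline D$ into the interior of $Q$. Fix $\eta\in C_c^\infty(D)$ equal to $1$ on $D_0$, and define, componentwise,
\[
\psi(x)=\eta(x)|x|^{4-d}\varphi(x^*).
\]
Then $\psi$ is supported in $D\cap\{|x|\le1\}$, and $e\in\supp\psi$.

The inversion is conformal, so $(\Delta H)(x^*)$ equals $|x|^4\Delta(H(x^*))$ plus first order terms. Transform \eqref{fourth} and move all derivatives to the left by Leibniz's rule. This expresses $\Delta^2\psi$ as the sum of $-\Delta\big(\eta|x|^{-d}S(x^*)\big)$ and finitely many terms of the following types:
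\[
\begin{array}{ll}
\partial^\alpha\big(\kappa\,S(x^*)\big),\quad|\alpha|\le1;\qquad&
\partial^\alpha\big(\kappa\,T(x^*)\big),\quad|\alpha|\le2;\\[3pt]
\partial^\alpha\big(\kappa\,(B_j''\varphi)(x^*)\big),\quad|\alpha|\le3;\qquad&
\partial^\alpha\big(\kappa_0\,\varphi(x^*)\big),\quad|\alpha|\le3 .
\end{array}
\]
Here $\kappa,\kappa_0$ denote fixed matrices with entries in $C_c^\infty(D)$. The last type comes from the commutator $[\Delta^2,\eta]$, so $\kappa_0=0$ on $D_0$.

Now put $\Psi(x)=\psi(e+x/\tau)$. It satisfies \eqref{bil}, where $F$ comes from the Laplacian term, the $F_\alpha$ from the first row above, and the $G_\alpha$ from the second row. The dilation multiplies a term carrying $|\alpha|$ derivatives by $\tau^{|\alpha|-4}$.

For $|x|<\tau/8$, let $\mathsf a(x)$ and $\mathsf w(x)$ be the values of $\tau^{-1}(|a|+w)$ and $\tau^{-1}w$ at the point $(e+x/\tau)^*$. Extend both by zero. Then $\mathsf w\le\mathsf a$, and \eqref{wsmall} gives
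\begin{equation}\label{aw}
\|\mathsf a\|_d\le C\delta+o(1),\qquad\|\mathsf w\|_2=o(1).
\end{equation}
By \eqref{ST}, for $|x|<\tau/8$,
\begin{equation}\label{main}
|F|\le C\mathsf a\,(|\Psi|+|\nabla\Psi|),\qquad|F_\alpha|\le C\mathsf w\,(|\Psi|+|\nabla\Psi|),\qquad|G_\alpha|\le C\mathsf w\,|\Psi| .
\end{equation}
For the terms with $S$ and $|\alpha|\le1$ we used the extra factor $\tau^{-1}$ and the inequality $\tau^{-1}|a|\le w$. If $d=2$, then $G_\alpha=0$ for $|x|<\tau/8$.

Globally, H\"older's inequality shows that $F,F_\alpha$ in $L^1\cap L^r$, and $G_\alpha$ in $L^1\cap L^q$, have norms $O(\tau^N)$ for some $N$. For $B''_j\varphi$ this uses $d=3$ and $\varphi\in L^6(Q)$.

\step4 \emph{The cutoff region is negligible.} Let
\[
U=\big[|\Psi|+|\nabla\Psi|\big]_q,\qquad\calB=B(e,1/64).
\]
The function $U$ is continuous and compactly supported. Define $M(k)$ and $\rho_k$ as in Lemma \ref{avg}. For $k\in\calB$, the left side of \eqref{greenest} is comparable to $M(k)$.

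Let $x\in D\setminus D_0$ with $|x|\le1$. Then $e\cdot(x-e)\le-|x-e|^2/2\le-1/128$, and so $k\cdot(x-e)\le-1/256$ for $k\in\calB$. Before the dilation, all source terms are supported in $D\cap\{|x|\le1\}$. Thus the parts of $F,F_\alpha,G_\alpha$ in $\{|x|\ge\tau/8\}$ contribute $O(\tau^N\exp(-\tau/256))$ to the right side of \eqref{greenest}.

On the other hand, $\psi$ does not vanish identically on $B(e,1/2048)$. Hence the mean of $|\Psi|^q$ over $B(0,\tau/2048)$ is a positive number independent of $\tau$. So there is a point of $B(0,1+\tau/2048)$ at which $U$ is bounded below independently of $\tau$. This gives $1/M(k)=O(\exp(\tau/1024))$.

The contribution of $\{|x|\ge\tau/8\}$ is therefore $o(1)M(k)$, uniformly for $k\in\calB$.

\step5 \emph{Conclusion.} In the next display, the source terms are restricted to $|x|<\tau/8$. By \eqref{main}, H\"older's inequality and $q\ge2$,
\begin{gather*}
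[F^k]_1+[F^k]_r+[F^k_\alpha]_r+[G^k_\alpha]_q\le CM(k)\,[\mathsf a]_d\,\rho_k,\\
\|F_\alpha^k\|_1+\|G^k_\alpha\|_1\le CM(k)\int[\mathsf w]_2\,\rho_k\,dx .
\end{gather*}
The bound on $[G^k_\alpha]_q$ is needed only for $d=3$, where it follows from $H^1\subset L^6$ on unit balls. Insert these bounds into \eqref{greenest} and divide by $M(k)$. Since $0\le\rho_k\le1$ and $[\mathsf a]_d\le\|\mathsf a\|_d$, we obtain, uniformly for $k\in\calB$,
\[
1\le C\Big(\int[\mathsf a]_d^{d/2}\rho_k\,dx\Big)^{2/d}+C\int[\mathsf w]_2\,\rho_k\,dx+C\delta+o(1).
\]
Let $m=[\mathsf a]_d^{d/2}+[\mathsf w]_2$. If $C\delta\le1/4$ and $\tau$ is large, it follows that
\[
\int m\,\rho_k\,dx\ge c_0\qquad\text{for every }k\in\calB .
\]
Integrate over $\calB$. The Cauchy--Schwarz inequality, Lemma \ref{avg} and \eqref{aw} give
\[
c_0|\calB|^{1/2}\le C\|m\|_2\le C\big(\|\mathsf a\|_d^{d/2}+\|\mathsf w\|_2\big)\le C\delta^{d/2}+o(1).
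\]
The left side depends only on $d$. Choose $\delta$ small in Step 1 and let $\tau\to\infty$. This is a contradiction, and Theorem \ref{UC} is proved.\qed

\begin{proof}[Proof of Corollary \ref{det}]
The difference $\varphi=y_1-y_2$ satisfies
\[
-\nu\Delta\varphi+\nabla p=-(y_1\cdot\nabla)\varphi-(\nabla y_2)\varphi .
\]
For $d=3$, apply Theorem \ref{UC} with $a=-y_1/\nu$ and $B_j=-y_2\otimes e_j/\nu$. For $d=2$, the right side is the divergence of a matrix in $L^4_{\rm loc}$, so interior Stokes regularity gives $\varphi\in W^{1,4}_{\rm loc}$. The theorem then applies with the same $a$ and $V_0=-\nabla y_2/\nu$.
\end{proof}

\section{Proof of Theorem \ref{lin}: rank conditions and decay of the linearized feedback dynamics}\label{seclin}

\step1 \emph{Rank conditions.} Let $\lambda$ be an eigenvalue of $\calA$ with $\re\lambda\ge-\gamma$. Let $E_\lambda\subset Z'=W^{1,q}_{0,\sigma}$ be the corresponding eigenspace of the transposed operator. Since the resolvent is compact, $\ell_\lambda=\dim E_\lambda$ is the geometric multiplicity of $\lambda$. Each $\varphi\in E_\lambda$ satisfies
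\[
\int_\Omega\big(\lambda z\cdot\varphi+\nu\nabla z:\nabla\varphi-(y_e\otimes z+z\otimes y_e):\nabla\varphi\big)=0,\qquad z\in C^\infty_{c,\sigma}.
\]
By de Rham's theorem, $\varphi$ solves \eqref{adj}. Apply Theorem \ref{UC} with $a=b=y_e/\nu$, $V_0=-(\lambda/\nu)I$ and $B_j=0$. It shows that restriction to $\omega$ is injective on $E_\lambda$.

Hence the functionals $\varphi\mapsto\int u\cdot\varphi$, with $u\in C_c^\infty(\omega)$ real, span the dual of $E_\lambda$ over $\mathbb C$. As $K\ge\ell_\lambda$, there is a real $K$-tuple $(u_k)$ such that
\begin{equation}\label{rank}
\operatorname{rank}\Big(\int_\omega u_k\cdot\varphi_j\Big)_{j\le\ell_\lambda,\ k\le K}=\ell_\lambda ,
\end{equation}
where $(\varphi_j)$ is a basis of $E_\lambda$.

Choose such a tuple for each of the finitely many $\lambda$, and consider their real linear combinations. For each $\lambda$, some maximal minor in \eqref{rank} is a nonzero polynomial in the coefficients of the combination. The product of these polynomials does not vanish identically. So a single real tuple satisfies \eqref{rank} for all $\lambda$.

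\step2 \emph{The feedback.} Let $P_N$ be the Riesz projection of $\calA$ for the eigenvalues with $\re\lambda\ge-\gamma$. It is real and has finite rank. Put $W^u_N=P_NZ$, $W^s_N=(I-P_N)Z$ and $\mathsf Bc=\sum c_ku_k$.

Conditions \eqref{rank} are the Hautus test for the real pair $(\calA|_{W^u_N},P_N\mathsf B)$. By pole placement \cite{S}, there is a real linear map $L:W^u_N\to\R^K$ such that $\calA|_{W^u_N}+P_N\mathsf BL$ has its spectrum in $\{\re\lambda<-\gamma\}$. Define $p_k\in Z'$ by $\langle z,p_k\rangle=(LP_Nz)_k$.

In the decomposition $Z=W^u_N\oplus W^s_N$, the operator $\AF$ is block triangular. Its diagonal blocks are the preceding matrix and $\calA|_{W^s_N}$. This proves the assertion on its spectrum.

With fewer than $K$ fields $u_k$, some nonzero $\varphi$ in an eigenspace $E_\lambda$ of dimension $K$ annihilates all of them. It remains an eigenvector of the transposed feedback operator. This proves the last assertion of the theorem.

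\step3 \emph{Resolvent estimates in $X$ and $Y$.} Let $1<p_1\le p_2<\infty$ and $\beta=\frac d2(\frac1{p_1}-\frac1{p_2})\le\frac12$. For $|\mu|\ge1$ and $|\arg\mu|\le3\pi/4$, estimate \eqref{giga} and the Gagliardo--Nirenberg inequality give
\begin{equation}\label{free}
\|R_0(\mu)h\|_{p_2}\le C|\mu|^{\beta-1}\|h\|_{p_1},\qquad\|R_0(\mu)\Div G\|_{p_2}\le C|\mu|^{\beta-1/2}\|G\|_{p_1}.
\end{equation}
The second bound is dual to the bound for $\nabla R_0(\mu)$ from $L^{p_2'}_\sigma$ to $L^{p_1'}$.

Let $\Pi=-A_o+\mathsf BLP_N$, so that $\AF=-\nu A+\Pi$. Split $y_e$ into a part with $L^d$ norm at most $\varepsilon$ and a bounded part. Use \eqref{free} with exponents $(q',2d)$ for the first part, and with $(2d,2d)$ for the second part and for the feedback. We get
\[
\|R_0(\mu)\Pi\|_{Y\to Y}\le C\varepsilon+C_\varepsilon|\mu|^{-1/2}\le\tfrac12
\]
if $\varepsilon$ is small and $|\mu|$ is large. The exponents $(q',d)$ give $\|R_0(\mu)\Pi\|_{Y\to X}\le C|\mu|^{-1/4}$.

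The resolvent $R(\mu)=(\mu-\AF)^{-1}$ maps $Z$ into $Z_1\subset Y$ and satisfies $R=R_0+R_0\Pi R$. So, for large $\mu$ in the sector and $h\in Z$,
\[
\|R(\mu)h\|_{2d}\le2\|R_0(\mu)h\|_{2d},\qquad\|R(\mu)h\|_d\le\|R_0(\mu)h\|_d+C|\mu|^{-1/4}\|R_0(\mu)h\|_{2d}.
\]
Together with \eqref{free}, and writing $\langle\mu\rangle=1+|\mu+\gamma|$, this yields
\begin{equation}\label{res}
\begin{aligned}
\langle\mu\rangle\|R(\mu)h\|_d+\langle\mu\rangle^{3/4}\|R(\mu)h\|_{2d}&\le C\|h\|_d,\\
\langle\mu\rangle^{1/2}\|R(\mu)\Div G\|_d+\langle\mu\rangle^{1/4}\|R(\mu)\Div G\|_{2d}&\le C\|G\|_d .
\end{aligned}
\end{equation}

\step4 \emph{The semigroup.} By Step 2 and the discreteness of the spectrum, there is $\theta\in(\pi/2,3\pi/4)$ such that the closed sector $\{|\arg(\mu+\gamma)|\le\theta\}$ lies in the resolvent set of $\AF$. On bounded parts of this sector, $R(\mu)$ is bounded from $Z$ to $Y$. Hence \eqref{res} holds on the whole sector.

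Write $e^{t\AF}=\frac1{2\pi i}\int e^{t\mu}R(\mu)\,d\mu$, along the two boundary rays joined by an arc of radius $1/t$ about $-\gamma$. A bound $C\langle\mu\rangle^{-\beta}$ for the resolvent gives the bound $Ct^{\beta-1}e^{-\gamma t}$ for the semigroup. This proves \eqref{sg1} and \eqref{sg2}.

The semigroup is strongly continuous on $Z_1=D(\AF)$, which is dense in $X$ and embeds in $Y$. By \eqref{sg1}, it is strongly continuous on $X$, and
\begin{equation}\label{zero}
t^{1/4}\|e^{t\AF}h\|_{2d}\to0\quad\text{as }t\downarrow0,\qquad h\in X .
\end{equation}
Theorem \ref{lin} is proved.\qed

\section{Proof of Theorem \ref{nonlin}: well-posedness and decay of the nonlinear feedback dynamics}\label{secnl}

\step1 \emph{The integral equation.} For $z=y-y_e$ in the class stated in the theorem, the feedback problem is equivalent to
\begin{equation}\label{duh}
z(t)=e^{t\AF}z_0-\mathcal N(z,z)(t),\qquad\mathcal N(z,\tilde z)(t)=\int_0^te^{(t-s)\AF}\Div(z\otimes\tilde z)(s)\,ds ,
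\end{equation}
where $z_0=y_0-y_e$. Indeed, $A_oz$ and $\Div(z\otimes z)$ are locally integrable with values in $Z$. Testing \eqref{weak} with $\psi=A^{-1}g$, $g\in C^\infty_{c,\sigma}$, shows that $\int_0^tz\,ds\in Z_1$. Both formulations then say that the time-integrated form of \eqref{z} holds in $Z$.

\step2 \emph{The fixed point.} Let $\mathcal X$ be the Banach space of all $z\in C((0,\infty);Y)$ such that $t^{1/4}\|z(t)\|_{2d}\to0$ as $t\downarrow0$ and
\[
\|z\|_{\mathcal X}=\sup_{t>0}t^{1/4}e^{\gamma t}\|z(t)\|_{2d}<\infty .
\]
By \eqref{sg1} and \eqref{zero}, $e^{t\AF}z_0$ belongs to $\mathcal X$ with norm at most $C\|z_0\|_d$. We have
\[
\|(z\otimes\tilde z)(s)\|_d\le s^{-1/2}e^{-2\gamma s}\|z\|_{\mathcal X}\|\tilde z\|_{\mathcal X}.
\]
Also $\int_0^t(t-s)^{-1/2}s^{-1/2}ds=\pi$ and $\int_0^t(t-s)^{-3/4}s^{-1/2}ds=Ct^{-1/4}$. Thus \eqref{sg2} gives
\begin{equation}\label{bilinear}
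\|\mathcal N(z,\tilde z)(t)\|_d+t^{1/4}\|\mathcal N(z,\tilde z)(t)\|_{2d}\le Ce^{-\gamma t}\|z\|_{\mathcal X}\|\tilde z\|_{\mathcal X}.
\end{equation}
The same bound holds with the suprema on the right restricted to $(0,t)$. So the left side tends to zero as $t\downarrow0$. Continuity for $t>0$ follows from analyticity of the semigroup and integrability of the singularities.

Hence $\mathcal N$ is a bounded bilinear map on $\mathcal X$. If $\|z_0\|_d\le\rho$ with $\rho$ small, the right side of \eqref{duh} is a contraction on the ball of radius $2C\|z_0\|_d$ in $\mathcal X$. By \eqref{sg1} and \eqref{bilinear}, its fixed point lies in $C([0,\infty);X)$ and satisfies \eqref{decay}.

\step3 \emph{Uniqueness.} Let $z$ and $\tilde z$ be two solutions in the stated class. Their weighted norms on $(0,t_0)$ tend to zero with $t_0$. So \eqref{bilinear}, applied to their difference, gives $z=\tilde z$ on a short interval. Both solutions are continuous in $Y$ at positive times, so the argument can be restarted at any time up to which they agree. Therefore $z=\tilde z$ on $[0,\infty)$, and Theorem \ref{nonlin} is proved.\qed

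\end{document}
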